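# Sharp tolerances for fixed one-sided inner solvers in the double-step scale splitting iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double-step scale splitting (DSS) iteration for $(W+iT)x=b$, with $W$ and $T$ symmetric positive definite, converges for every parameter $\alpha>0$ when its two real subsystems are solved exactly. We determine how far exactness can be relaxed. Replace each inverse $H^{-1}$ by a fixed symmetric matrix $B$ with $(1-\eta)H^{-1}\preceq B\preceq H^{-1}$, where $0\le\eta<1$. No commutativity is assumed. The iteration then converges for all $W$, $T$ and all such solvers if and only if $\eta\le 2\min\{1,\alpha^2\}/(1+\alpha^2)$. For each individual pair $W,T$, and for $\alpha$ in a range containing the optimal parameters, we obtain the exact tolerance in closed form. We also bound the convergence factor for sufficiently accurate conjugate gradient inner solves. Examples show that unconditional convergence is lost for every $\eta>0$ if the solvers may overcorrect or may change between steps.

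**Keywords:** Complex symmetric linear system; Scale splitting; Inexact iteration; Unconditional convergence; Sharp tolerance

## 1. Introduction

We study the linear system

$$\mathscr Ax=b,\qquad \mathscr A=W+iT\in\mathbb C^{n\times n},\qquad x,b\in\mathbb C^n,\tag{1.1}$$

where $W$ and $T$ are real symmetric positive definite (SPD) matrices. Systems of this kind arise in damped vibration problems and in implicit time stepping. We write $x_*$ for the solution, $\preceq$ for the Loewner order, $\|\cdot\|$ for the Euclidean norm, and $\|z\|_H^2=z^*Hz$.

Several methods reduce (1.1) to real SPD subsystems, including the PMHSS iteration [1] and the scale splitting iteration [2]. Zheng, Huang and Peng [3] alternate two scale splittings. The same scheme appears in [4] under the name TSCSP. With

$$H_1=\alpha W+T,\qquad H_2=W+\alpha T,$$

its residual form is as follows.

**Method 1.1** (*The DSS iteration method*). *Given $\alpha>0$ and $x_0\in\mathbb C^n$, compute for $k=0,1,2,\ldots$*

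$$\begin{cases}x_{k+\frac12}=x_k+(\alpha-i)H_1^{-1}(b-\mathscr Ax_k),\\ x_{k+1}=x_{k+\frac12}+(1-i\alpha)H_2^{-1}(b-\mathscr Ax_{k+\frac12}).\end{cases}\tag{1.2}$$

By [3, Theorem 2.1], the iteration matrix $\mathscr L(\alpha)$ has spectral radius less than one for every $\alpha>0$. Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme eigenvalues of $W^{-1}T$. Let $f_{\min}$ and $f_{\max}$ be the extreme values of $f(\mu)=\mu+1/\mu$ on $[\mu_{\min},\mu_{\max}]$. The two reciprocal optimal parameters of [3, Corollary 2.2] satisfy

$$f(\alpha^\star)=\sqrt{f_{\min}f_{\max}},\qquad \rho(\mathscr L(\alpha^\star))=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \kappa=\frac{f_{\max}}{f_{\min}}.\tag{1.3}$$

Inner iterations for the subsystems are suggested in [3] but are not analyzed there. Their effect is delicate. One half-step can amplify an error component by almost $\max\{\alpha,1/\alpha\}$, and convergence depends on the other half-step damping that same component. An approximate inverse mixes the components.

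The closest earlier result known to us is due to Salkuyeh and Siahkolaei [5, Theorem 4], and is in the tradition of the inexact HSS analysis [6]. It gives a sufficient condition for a two-parameter version of (1.2) with conjugate gradient (CG) inner solves. The condition requires a certain operator norm to be less than one, and that norm is estimated by $\sqrt{\operatorname{cond}(W)}$ times the spectral radius. The inner errors are also multiplied by the condition number of a subsystem.

We give a necessary and sufficient condition, for fixed symmetric solvers that underestimate the inverse and for $\alpha$ in a range containing $\alpha^\star$. It involves only $\alpha$ and one extreme eigenvalue of $W^{-1}T$. From it we obtain, for every $\alpha>0$, the exact limit of the unconditional convergence theorem of [3] for these solvers.

One-sided assumptions of this kind are familiar from inexact Uzawa methods [7]. The idea of excluding eigenvalues by weighted sums of quadratic inequalities comes from robust control; see, e.g., [8]. Our contribution is an explicit choice of inequalities and weights that loses nothing for DSS.

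Section 2 contains the convergence criterion, its consequences and a rate estimate. Section 3 evaluates the criterion on the test problems of [3] and gives two counterexamples. Section 4 concludes.

## 2. The inexact DSS iteration method

We first state the method and reduce it to a normal form. We then determine its tolerance, and finally consider the optimal parameters.

**Method 2.1** (*The inexact DSS iteration method*). *Carry out (1.2) with $H_1^{-1}$ and $H_2^{-1}$ replaced by fixed real symmetric matrices $B_1$ and $B_2$.*

For $0\le\eta<1$, we call the solvers *$\eta$-accurate* if

$$(1-\eta)H_j^{-1}\preceq B_j\preceq H_j^{-1},\qquad j=1,2.\tag{2.1}$$

Equivalently, the eigenvalues of $I-B_jH_j$ lie in $[0,\eta]$. Symmetric Gauss–Seidel sweeps and standard symmetric Galerkin V-cycles have this property, with $\eta$ equal to their contraction number in the energy norm. Convergence always means convergence for every initial guess.

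Put $a=\max\{\alpha,1/\alpha\}$. Since $\overline{(\alpha-i)(W+iT)}=(1-i\alpha)(T+iW)$, complex conjugation turns the error recursion for $(W,T,\alpha)$ into that for $(T,W,1/\alpha)$, with $B_j$ replaced by $\alpha B_j$. This preserves all our hypotheses, so in the proofs we take $\alpha=a\ge1$.

Let $\mu_1,\ldots,\mu_n$ be the eigenvalues of $W^{-1}T$, and define

$$\delta=\operatorname{diag}\Big(\arctan\mu_l-\frac\pi4\Big),\qquad \psi=\arctan a-\frac\pi4,$$

$$\xi_1=\delta+\psi,\qquad \xi_2=\delta-\psi,\qquad h_j=\cos\xi_j>0.$$

Scalars are identified with multiples of $I$. Functions of diagonal matrices, and inequalities between them, are understood along the diagonal.

There is a real nonsingular $X$ with $X^TWX=\cos(\pi/4+\delta)$ and $X^TTX=\sin(\pi/4+\delta)$. Moreover,

$$\alpha-i=\sqrt{1+a^2}\,e^{-i(\pi/4-\psi)},\qquad 1-i\alpha=\sqrt{1+a^2}\,e^{-i(\pi/4+\psi)}.$$

Hence half-step $j$ multiplies the transformed error $X^{-1}(x-x_*)$ by

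$$E_j=I-h_j^{-1/2}N_jh_j^{-1/2}e^{i\xi_j},\qquad N_j=\sqrt{1+a^2}\,h_j^{1/2}X^{-1}B_jX^{-T}h_j^{1/2}.\tag{2.2}$$

Condition (2.1) becomes $(1-\eta)I\preceq N_j\preceq I$. Exact solves correspond to $N_j=I$, in which case $E_2E_1$ equals

$$L=-\tan\xi_1\tan\xi_2=\frac{\cos2\delta-\cos2\psi}{\cos2\delta+\cos2\psi},\qquad \|L\|=\rho(\mathscr L(\alpha))<1.\tag{2.3}$$

**Theorem 2.1.** *Let $W$ and $T$ be SPD and let $0\le\eta<1$. Suppose that $[1/\gamma,\gamma]$ contains $\alpha$ and the spectrum of $W^{-1}T$. Put*

$$p=\frac{\gamma-a}{1+a\gamma},\qquad q=\frac{a\gamma-1}{a+\gamma}.$$

*Then Method 2.1 converges for all $\eta$-accurate solvers if*

$$q^2\big(\eta^2+(1-\eta)^2p^2\big)<1.\tag{2.4}$$

*If $\gamma=\max\{\mu_{\max},1/\mu_{\min}\}$, this condition is also necessary. When $q\le1$ it holds for every $\eta<1$, and when $q>1$ it is equivalent to*

$$\eta<\eta^\star:=\frac{p^2+\sqrt{(1+p^2)q^{-2}-p^2}}{1+p^2}.\tag{2.5}$$

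**Proof.** Set

$$\Delta=\arctan\gamma-\frac\pi4,\qquad \phi_1=\Delta-\psi,\qquad \phi_2=\Delta+\psi,\qquad \theta=\delta+\Delta.$$

Then $0\le\psi\le\Delta<\pi/4$, $0\le\theta\le2\Delta$ and $\xi_j=\theta-\phi_j$. Also $p=\tan\phi_1<1$, $q=\tan\phi_2$ and $pq<1$. The last sentence of the theorem follows from these inequalities by solving a quadratic.

*Necessity.* For the stated $\gamma$, some diagonal entry of $\delta$ equals $-\Delta$ or $\Delta$. In the first case take $N_1=(1-\eta)I$ and $N_2=I$. Then $E_2E_1$ has the eigenvalue

$$iq\big(\eta+i(1-\eta)p\big),\tag{2.6}$$

whose squared modulus is the left side of (2.4). In the second case, interchanging $N_1$ and $N_2$ gives the conjugate eigenvalue.

*Sufficiency.* The admissible pairs $(N_1,N_2)$ form a convex set containing $(I,I)$. By (2.3) and continuity of the spectral radius, it suffices to show that no admissible pair produces an eigenvalue $\lambda$ with $|\lambda|=1$.

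Replacing $\delta$ by $-\delta$ and interchanging $N_1,N_2$ changes $E_2E_1$ into $\overline{E_1E_2}$, and therefore conjugates the spectrum. So we may assume that $\lambda=e^{2i\omega}$ with $0\le\omega\le\pi/2$. Let $w_0\ne0$ be an eigenvector, and put

$$w_1=E_1w_0,\qquad w_2=E_2w_1=\lambda w_0,\qquad y_j=h_j^{-1/2}w_{j-1}.$$

By (2.2),

$$h_j^{1/2}w_j=h_jy_j-N_je^{i\xi_j}y_j,\qquad j=1,2.\tag{2.7}$$

*Case 1: $0\le\omega\le2\Delta$.* We enclose the spectrum of $N_j$ in a disc with center $c_j=e^{i\phi_j}\cos\phi_j$. For real $t$,

$$|t-c_j|^2=\cos^2\phi_j\,\big((1-t)^2+t^2\tan^2\phi_j\big),$$

which is convex in $t$. Let

$$Q=\max\{1,q\},\qquad r_1=Q^{-1}\cos\phi_1,\qquad r_2=Q\cos\phi_2.$$

For $j=1$, check the endpoints $t=1-\eta$ and $t=1$, using (2.4), $p<1$ and $pq<1$. For $j=2$, check $t=0$ and $t=1$. Since the $N_j$ are real symmetric, this gives

$$\|N_1-c_1I\|<r_1,\qquad \|N_2-c_2I\|\le r_2.$$

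We have $r_1r_2=\cos\phi_1\cos\phi_2$, and $r_2=\max\{\cos\phi_2,\sin\phi_2\}$ lies in $[\cos\phi_2,\cos\phi_1]$. Thus $r_1^2+r_2^2\le\cos^2\phi_1+\cos^2\phi_2$. As $\phi_1+\phi_2=2\Delta$, it follows that

$$r_1^2+r_2^2-2r_1r_2\cos2\Delta\le\cos^2\phi_1+\cos^2\phi_2-2\cos\phi_1\cos\phi_2\cos2\Delta=\sin^22\Delta.\tag{2.8}$$

Introduce the nonnegative diagonal matrices $u=\sin\theta$, $v=\sin(2\Delta-\theta)$ and $g=(h_1h_2)^{1/2}$. The addition formulas give

$$h_j-c_je^{i\xi_j}=-ie^{i\phi_j}u,\qquad g^2=r_1r_2+uv,\qquad u^2+v^2+2uv\cos2\Delta=\sin^22\Delta.\tag{2.9}$$

Write $N_j=c_jI+(N_j-c_jI)$ in (2.7). Since $y_1\ne0$, we obtain

$$\|gy_2+ie^{i\phi_1}uy_1\|^2-r_1^2\|y_1\|^2<0,\qquad \|\lambda gy_1+ie^{i\phi_2}uy_2\|^2-r_2^2\|y_2\|^2\le0.$$

Multiply these by $r_2$ and $r_1$, respectively, and add. Using (2.9) and suppressing the coordinate index, we get

$$\sum u\Big\{(r_2u+r_1v)|y_1|^2+(r_1u+r_2v)|y_2|^2+2g\operatorname{Re}(\zeta y_1\bar y_2)\Big\}<0,\tag{2.10}$$

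where the sum is over the $n$ coordinates and $\zeta=i(r_2e^{i\phi_1}-r_1\lambda e^{-i\phi_2})$.

The Hermitian form in braces has nonnegative diagonal entries. Since $|\zeta|^2=r_1^2+r_2^2-2r_1r_2\cos(2\omega-2\Delta)$, its determinant is

$$(r_2u+r_1v)(r_1u+r_2v)-g^2|\zeta|^2=r_1r_2\Big[u^2+v^2-r_1^2-r_2^2+2(r_1r_2+uv)\cos(2\omega-2\Delta)\Big].$$

In the present case $\cos(2\omega-2\Delta)\ge\cos2\Delta$, so the bracket is nonnegative by (2.8) and (2.9). Every term of (2.10) is therefore nonnegative, a contradiction.

*Case 2: $2\Delta<\omega\le\pi/2$.* Here we use only $0\preceq N_j\preceq I$. With $\nu_j=e^{i\xi_j}y_j$, equation (2.7) gives

$$J_j:=(w_{j-1}-w_j)^*\big((\cos\xi_j)w_j+i(\sin\xi_j)w_{j-1}\big)=\nu_j^*(N_j-N_j^2)\nu_j\ge0.$$

Consequently,

$$-\operatorname{Re}\big(e^{i\phi_2}J_1+e^{i\phi_1}J_2\big)\le0.\tag{2.11}$$

For real $\beta,\xi$ and complex $w,w'$, direct expansion shows that

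$$\begin{aligned}&-\operatorname{Re}\big[e^{i\beta}\,\overline{(w-w')}\,(w'\cos\xi+iw\sin\xi)\big]\\&\qquad=\sin\beta\sin\xi\,|w|^2+\cos\beta\cos\xi\,|w'|^2-\operatorname{Re}\big[\big(\cos(\xi-\beta)+i\sin(\xi+\beta)\big)\bar ww'\big].\end{aligned}$$

Apply this to both half-steps and use $w_2=e^{2i\omega}w_0$. With $U=\cos(2\Delta-\theta)>0$, the left side of (2.11) becomes

$$\sum\Big\{(U+u\sin2\psi)|w_0|^2+(U-u\sin2\psi)|w_1|^2-2\operatorname{Re}\big(e^{-i\omega}Z\,\bar w_0w_1\big)\Big\},$$

where

$$Z=(U+i\sin2\psi\cos\theta)\cos\omega-u\cos2\psi\sin\omega.$$

Each form in braces has trace $2U>0$ and determinant

$$U^2-u^2\sin^22\psi-|Z|^2=(U^2-u^2)\sin^2\omega-\sin^22\psi\cos^2\omega+Uu\cos2\psi\sin2\omega.$$

The last term is nonnegative. Also $U^2-u^2=\cos2\Delta\cos2\delta\ge\cos^22\Delta$ and $\psi\le\Delta$. Hence the determinant is at least

$$\cos^22\Delta\sin^2\omega-\sin^22\Delta\cos^2\omega>0.$$

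All the forms are positive definite and $w_0\ne0$, which contradicts (2.11). □

Thus, in the stated range of $\alpha$, the first solvers to fail are scalar multiples of the exact inverses. Mixing the error components does not lower the tolerance. We can now determine exactly how far the unconditional convergence of DSS extends.

**Corollary 2.2.** *Let $\alpha>0$ and $0\le\eta<1$. Method 2.1 converges for all SPD pairs $W,T$ and all $\eta$-accurate solvers if and only if*

$$\eta\le\frac{2}{1+a^2}=\frac{2\min\{1,\alpha^2\}}{1+\alpha^2}.\tag{2.12}$$

**Proof.** Condition (2.12) is equivalent to $a^2\eta^2+(1-\eta)^2\le1$. Given $W$ and $T$, choose $\gamma$ large enough for Theorem 2.1. Since $q<a$ and $pq<1$, condition (2.12) implies (2.4).

Conversely, take $n=1$, $W=\gamma$ and $T=1$. As $\gamma\to\infty$, the left side of (2.4) tends to $a^2\eta^2+(1-\eta)^2$. If (2.12) fails, then (2.4) fails for large $\gamma$. □

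We next estimate the convergence factor, for a wider class of inner solves. Let $z$ be the exact correction in half-step $j$ of (1.2), and let $\tilde z$ be the computed one. Assume that

$$\|\tilde z-z\|_{H_j}\le\eta\|z\|_{H_j}\qquad\text{and}\qquad z^*H_j\tilde z\in\mathbb R.\tag{2.13}$$

This covers $\eta$-accurate solvers, even if they change between steps. It also covers CG with any SPD preconditioner, applied to the complex right-hand side, started from zero and stopped at relative energy error at most $\eta$. Indeed, Galerkin orthogonality gives $z^*H_j\tilde z=\tilde z^*H_j\tilde z$.

**Theorem 2.3.** *Let $W$ and $T$ be SPD and let $\alpha>0$. Put*

$$\rho_0=\rho(\mathscr L(\alpha)),\qquad d_0=\sqrt{1-\rho_0^2},\qquad s=(1+a^2)^{-1/2},\qquad \varepsilon=\eta/s.$$

*If every half-step satisfies (2.13) and $\varepsilon\le2d_0/5$, then*

$$\|x_k-x_*\|_{W+T}\le2^{1/4}a\,\sigma^k\|x_0-x_*\|_{W+T},\qquad \sigma=\sqrt{\rho_0^2+7\varepsilon d_0}+9\varepsilon\sqrt s.$$

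**Proof.** If $\nu^*\nu'$ is real and $\|\nu'\|\le\eta\|\nu\|$, then $\nu'=R\nu$ for some Hermitian $R$ with $\|R\|\le\eta$. One can take a multiple of the identity or of a Householder reflection. Hence, by (2.13), each half-step acts on the current error as in (2.2), with $N_j=I-R_j$, $R_j$ Hermitian and $\|R_j\|\le\eta$.

Let $G=(h_2/h_1)^{1/2}$. Since $a^{-1}\le G^2\le a$ and $I\preceq X^T(W+T)X\preceq\sqrt2I$, it suffices to prove $\|GE_2E_1G^{-1}\|\le\sigma$ for all such $R_1,R_2$. Define

$$K_1=h_2^{-1/2}R_1h_2^{-1/2},\qquad K_2=h_1^{-1/2}R_2h_1^{-1/2},\qquad t_1=-\frac{\sin\xi_2}{h_1},\qquad t_2=\frac{\sin\xi_1}{h_2}.$$

Multiplying out (2.2) yields

$$GE_2E_1G^{-1}=L+it_1K_1e^{i\xi_1}-iK_2e^{i\xi_2}t_2+h_1^{-1/2}R_2(h_1h_2)^{-1/2}e^{i\xi_2}R_1h_2^{-1/2}e^{i\xi_1}.\tag{2.14}$$

Put $\chi=\pi/4+\delta$ and $\varphi=\pi/4-\psi$. Then $s=\sin\varphi$, $\cos\varphi\ge1/\sqrt2$, $h_1=\cos(\chi-\varphi)$ and $h_2=\sin(\chi+\varphi)$. It follows that

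$$s\le h_j\le1,\qquad h_1h_2\ge\tfrac12\cos2\psi\ge s/\sqrt2,\qquad |t_j|\le1,$$

$$1-t_1=\frac{2s\sin\chi}{h_1}\le2\sqrt2\,h_2,\qquad 1-t_2=\frac{2s\cos\chi}{h_2}\le2\sqrt2\,h_1.$$

Also $|e^{i\xi_j}-1|\le\sqrt2|\sin\xi_j|\le\sqrt2\,h_{3-j}$. Therefore the second and third terms of (2.14) differ from $iK_1$ and $-iK_2$ by at most $3\sqrt2\,\varepsilon\sqrt s$ each in norm. The last term has norm at most $2^{1/4}\varepsilon^2\sqrt s$. As $\varepsilon\le2/5$, the Hermitian matrix $K=K_1-K_2$ satisfies

$$\|GE_2E_1G^{-1}-(L+iK)\|\le9\varepsilon\sqrt s,\qquad \|K\|\le2\varepsilon.\tag{2.15}$$

Let $\|y\|=1$ and $d=(1-\|Ly\|^2)^{1/2}\ge d_0$. From $I-L=\cos2\psi/(h_1h_2)$ we get

$$\frac{(I+L)^2}{h_j}\le\frac{2(I-L^2)}{\cos2\psi}\le\frac{\sqrt2}{s}(I-L^2).$$

Because $y^*Ky$ is real,

$$2\operatorname{Re}\big((Ly)^*iKy\big)=2\operatorname{Re}\big(((I+L)y)^*iKy\big)\le\frac{2\eta}{\sqrt s}\sum_{j=1}^2\|h_j^{-1/2}(I+L)y\|\le5\varepsilon d.$$

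Thus $\|(L+iK)y\|^2\le1-d^2+5\varepsilon d+4\varepsilon^2$. This bound decreases in $d$ for $d\ge d_0\ge5\varepsilon/2$, so it is at most $\rho_0^2+7\varepsilon d_0$. Together with (2.15), this proves the claim. □

At the optimal parameters the exact factor is $1-(2+o(1))\kappa^{-1/2}$, and the two theorems give tolerances of the same order.

**Corollary 2.4.** *Let $W$ and $T$ be SPD, $\alpha=\alpha^\star$ and $\gamma=\max\{\mu_{\max},1/\mu_{\min}\}$. The following statements hold as $\kappa\to\infty$.*

*(i) The tolerance (2.5) is $\eta^\star=(2+o(1))\,f_{\min}^{-1}\kappa^{-3/4}$.*

*(ii) Let $\eta=\tau\eta^\star$ with fixed $0<\tau<1/14$. Inner solves satisfying (2.13) give a convergence factor of at most $1-(2-27\tau+o(1))\kappa^{-1/2}$. Some fixed $\eta$-accurate solvers give a factor of at least $1-(2-2\tau^2+o(1))\kappa^{-1/2}$.*

*(iii) If only the norm bound in (2.13) is imposed, convergence can already fail at $\eta=(2+o(1))\,f_{\min}^{-1}\kappa^{-1}$.*

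**Proof.** By (1.3), $f(a)=f_{\min}\sqrt\kappa\le f_{\min}\kappa=f(\gamma)$. Thus $a\le\gamma$ and Theorem 2.1 applies. Using (2.3) and $f_{\min}\ge2$, we find

$$pq=\rho_0,\qquad q\sim a\sim s^{-1}\sim f_{\min}\sqrt\kappa,\qquad d_0\sim2\kappa^{-1/4}.$$

(i) Equality in (2.4) reads

$$(q\eta^\star)^2=d_0^2+\rho_0^2\eta^\star(2-\eta^\star).$$

Since $\eta^\star\le1/q=O(\kappa^{-1/2})$, this gives $\eta^\star=O(\kappa^{-3/4})=o(d_0^2)$. Hence $\eta^\star\sim d_0/q$.

(ii) Here $\varepsilon\sim\tau d_0$ and $\sqrt s\le(2^{-1/2}+o(1))\kappa^{-1/4}$. Theorem 2.3 gives

$$\sigma\le1-\big(2-(14+9\sqrt2)\tau+o(1)\big)\kappa^{-1/2}.$$

For the lower bound, the eigenvalue (2.6) has squared modulus $1-(1-\tau^2+o(1))d_0^2$.

(iii) In the necessity part of Theorem 2.1, replace the factor $1-\eta$ by $1-i\eta$ if $-\Delta$ is used, and by $1+i\eta$ otherwise. The resulting eigenvalue has modulus $q|\eta p+i(p+\eta)|\ge\rho_0+q\eta$. This is at least one for $\eta=(1-\rho_0)/q$. □

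## 3. Examples

We first apply Theorem 2.1 to the two test problems of [3]. The numbers below are evaluations of our formulas, not results of computer runs. In both problems $S$ is the five-point Dirichlet Laplacian on the unit square with mesh size $h\le1/2$.

**Example 1** (*See [3, Example 1]*). Let $W=S+(3-\sqrt3)h^{-1}I$ and $T=S+(3+\sqrt3)h^{-1}I$. The eigenvalues of $W^{-1}T$ lie in $(1,2+\sqrt3)$, and $\mu_{\max}\to2+\sqrt3$ as $h\to0$.

**Example 2** (*See [3, Example 2]*). Let $W=S-\pi^2I$ and $T=10\pi I+0.1S$. Since $S\succeq16I$, the eigenvalues of $W^{-1}T$ lie in $(0.1,6)$. Moreover, $\mu_{\min}\to0.1$ as $h\to0$.

Table 1 uses the parameters reported in [3] for the finest grid. Every $\eta<\eta^\star$ guarantees convergence on all meshes. For every $\eta>\eta^\star$, some $\eta$-accurate solvers diverge on all sufficiently fine meshes.

**Table 1.** Tolerances for fixed $\eta$-accurate solvers.

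| Example | $\alpha$ | $\gamma$ | $p$ | $q$ | $\eta^\star$ in (2.5) | Bound (2.12) for all SPD pairs |
|---|---|---|---|---|---|---|
| No. 1 | 0.50 | $2+\sqrt3$ | 0.2046 | 1.1277 | 0.886 | 0.400 |
| No. 2 | 0.16 | 10 | 0.0591 | 3.7846 | 0.261 | 0.050 |

The next two examples show that Corollary 2.2 needs solvers that are both one-sided and fixed. They work for every $\alpha>0$ and every $\eta>0$. As before, we take $\alpha=a$.

**Example 3** (*Overcorrection*). Let $n=1$, $W=\gamma$, $T=1$, $B_1=(1+\eta)H_1^{-1}$ and $B_2=H_2^{-1}$. As in (2.6), the iteration factor has squared modulus $q^2(\eta^2+(1+\eta)^2p^2)$. As $\gamma\to\infty$, this tends to $a^2\eta^2+(1+\eta)^2>1$.

**Example 4** (*Changing solvers*). We construct SPD matrices of order four and a periodic sequence of $\eta$-accurate solvers for which the iteration diverges.

Start from (2.2) with the limiting value $\delta=\operatorname{diag}(-\pi/4,\pi/4)$, for which $h_1$ and $h_2$ are still positive. Take $N_2=I$ and $N_1=I-R$ with $R$ Hermitian. Here $\tan\xi_1\tan\xi_2=I$. Conjugation by the fixed diagonal matrix $h_1^{1/2}\cot\xi_2$ turns $E_2E_1$ into

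$$-(I-R\,\Xi),\qquad \Xi=I-i\tan\xi_2=\operatorname{diag}(1+ia,\;1-i/a).$$

Let $v_k=(i^k,\sqrt a)^T$, so that $v_k^*\Xi v_l=(a-i)(1+i^{1+l-k})$. In particular, $\operatorname{Re}(v_k^*\Xi v_k)=a+1>0$. For small $t>0$, the matrices $R_k=tv_kv_k^*$ therefore satisfy $0\preceq R_k\preceq\eta I$, and $|1-tv_k^*\Xi v_k|<1$. Hence

$$(I-R_k\Xi)^m\longrightarrow\Pi_k=I-\frac{v_kv_k^*\Xi}{v_k^*\Xi v_k}\qquad(m\to\infty).$$

Now $\Pi_kv_{k+2}=v_{k+2}+iv_k=(1+i)v_{k+1}$ and $v_5=v_1$, so

$$\Pi_0\Pi_1\Pi_2\Pi_3v_1=-4v_1.$$

For large $m$, the cycle that uses $R_3,R_2,R_1,R_0$ for $m$ steps each has spectral radius greater than one. By continuity, this remains true when the entries of $\delta$ are moved slightly into $(-\pi/4,\pi/4)$, which makes $W$ and $T$ positive definite.

To make the solvers real, replace $\delta$ by $\delta\oplus\delta$ and each $R_k$ by

$$\begin{pmatrix}\operatorname{Re}R_k&-\operatorname{Im}R_k\\ \operatorname{Im}R_k&\operatorname{Re}R_k\end{pmatrix}.$$

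This matrix is real symmetric, has the same set of eigenvalues as $R_k$, and maps $(y,-iy)$ to $(R_ky,-iR_ky)$. The divergence is preserved.

Example 4 also shows that Corollary 2.2 cannot be proved by contraction in any norm chosen independently of the solvers.

## 4. Concluding remarks

For fixed symmetric solvers satisfying (2.1), the unconditional convergence of DSS extends exactly up to $\eta=2\min\{1,\alpha^2\}/(1+\alpha^2)$. For an individual system with $1/\gamma\le\alpha\le\gamma$, where $\gamma=\max\{\mu_{\max},1/\mu_{\min}\}$, the exact criterion is (2.4). At the optimal parameters the resulting tolerance is asymptotic to $2f_{\min}^{-1}\kappa^{-3/4}$, and a fixed fraction of it also suffices for CG inner solves.

For $\alpha$ outside that range, Theorem 2.1 applies after enlarging $\gamma$ but gives only a sufficient condition. Our lower bounds concern classes of solvers and do not assert that CG itself fails at the threshold. The exact worst-case convergence factor below the threshold remains to be determined.
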